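# A Single-Letter Proof of the Resolvability Bound for Minimum Complexity Density Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Barron and Cover showed that the index of resolvability bounds both the squared Hellinger error of the minimum complexity density estimator and its description length per observation. A short proof of this theorem is given under the original hypotheses. The law of one observation given the estimate is shown to be close in relative entropy both to the true density and to the estimate. Gibbs' inequality replaces the exponential moment bounds and Rényi divergences of earlier proofs. The two conclusions are obtained together, in expectation and for each sample size.**

*Index Terms*—**Minimum description length, index of resolvability, density estimation, relative entropy, Hellinger distance, rates of convergence.**

## I. Introduction

The minimum description-length principle of Wallace and Boulton [1] and Rissanen [2] received a general statistical justification in the work of Barron and Cover [3]. Their analysis was sharpened and shortened by Barron [4], Li [5], and Zhang [6]. Later treatments include Grünwald [7], Brinda and Klusowski [8], and Nembé [9]. The common conclusion is that a density which compresses the data well is also an accurate estimate.

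Let $X^n=(X_1,\dots,X_n)$ be an independent sample from a density $p$, and let $\Gamma_n$ be a countable list of densities with description lengths $L_n(q)\ge 0$. The minimum complexity estimator and the index of resolvability are

$$\hat p_n=\arg\min_{q\in\Gamma_n}\Big(L_n(q)+\sum_{i=1}^n\ln\frac1{q(X_i)}\Big),\tag{1.1}$$

$$R_n(p)=\min_{q\in\Gamma_n}\Big(\frac{L_n(q)}n+D(p\|q)\Big),\tag{1.2}$$

where $D$ is relative entropy. Write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Suppose that $\sum_q e^{-\alpha L_n(q)}\le b$ for constants $0<\alpha<1$ and $b$, that the lengths are bounded away from zero, and that $R_n(p)\to0$. The main theorem of [3], Theorem 4 there, states that

$$d_H^2(p,\hat p_n)=O(R_n(p))\quad\text{and}\quad \frac{L_n(\hat p_n)}n=O(R_n(p))\qquad\text{in probability.}\tag{1.3}$$

Earlier proofs bound an exponential moment of the log-likelihood ratio of each candidate and sum over the list. The simplest we know that covers every $\alpha<1$ is Zhang's. It bounds a Rényi divergence whose order depends on $\alpha$, and then compares that divergence with the Hellinger distance.

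The contribution of this paper is a proof without those steps. Let $\hat r$ be the conditional density, given the estimate, of an observation picked at random from the sample. Taking $b=1$ for the moment, we show that

$$E\,D(\hat r\|p)\le\alpha\,\frac{E L_n(\hat p_n)}n,\qquad E\,D(\hat r\|\hat p_n)+(1-\alpha)\frac{E L_n(\hat p_n)}n\le R_n(p).\tag{1.4}$$

The first inequality says that an estimate with a short description reveals little about a typical observation. The second is the first added to the defining property of the estimator. Together they show that the description is short and that $p$ and $\hat p_n$ are both close to $\hat r$, which gives (1.3).

The conditioning device is due to Csiszár [10], and Marton [11] used it to prove concentration of measure. Bounds on overfitting by mutual information are developed in [12]–[15], with applications to likelihood methods in [16], [17]. What appears to be new here is the second inequality in (1.4) and the resulting proof of (1.3).

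Section II gives an example and Section III fixes the notation. The results are stated in Section IV and proved in Section V. Section VI compares the proof with earlier ones.

## II. An Informal Example

In this section lengths are in bits. Let $p$ be uniform on $[0,1]$. For $j=1,\dots,2^n$, let $q_j$ be uniform on the numbers whose $j$th binary digit is zero. Each $q_j$ is a poor estimate, since $d_H^2(p,q_j)=2-\sqrt2$. Yet with probability $1-(1-2^{-n})^{2^n}\ge1-1/e$, one of these digits is zero throughout the sample. The corresponding $q_j$ then encodes the data in $n$ fewer bits than $p$ does.

The source of the saving is easy to see. Anyone who is told that $q_j$ was selected learns one digit of every observation. The $n$ bits have moved from the description of the data into the name of the density.

Kraft's inequality permits this move at almost no cost. If $p$ has length $2$ and each $q_j$ has length $n+1$, then a $q_j$ is selected whenever one fits, although the resolvability is at most $2/n$. (An example with the same purpose is in [6, Section 4.4].) The condition with $\alpha<1$ raises the common length of the $q_j$ to at least $n/\alpha-O(1)$. At most about a fraction $\alpha$ of that length is recovered through a better fit, and the rest is wasted.

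The proof carries out this accounting for an arbitrary list.

## III. Some Preliminaries

Densities of an observation are taken with respect to a fixed sigma-finite measure on an arbitrary measurable space. We write $q(x^n)=\prod_i q(x_i)$. Ties in (1.1) may be broken by any measurable rule.

Logarithms are natural. To convert from the bits used in [3], multiply the lengths by $\ln2$. This multiplies $R_n(p)$ by $\ln 2$ and leaves the estimator unchanged.

As in [3], the minima exist when $\sum_q e^{-L_n(q)}$ and $R_n(p)$ are finite. Only finitely many lengths lie below any given level, so (1.2) is attained at some $\tilde p_n$. The series $\sum_q e^{-L_n(q)}q(x^n)$ has a finite integral, so it converges almost surely at $X^n$. Its term at $\tilde p_n$ is almost surely positive, so it has a largest term, which defines $\hat p_n$.

Our tool is *Gibbs' inequality*. For a probability density $r$ and an integrable function $g\ge0$,

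$$D(r\|g):=\int r\ln\frac rg\ \ge\ 1-\int g.\tag{3.1}$$

It follows by integrating $r\ln(r/g)\ge r-g$. The same pointwise bound shows that the integrand has an integrable negative part, so $D(r\|g)$ is well defined in $(-\infty,\infty]$.

## IV. The Convergence Results

*Conditions:* The following conditions are those of [3]. The constants do not depend on $n$.

*Summability:*
$$\sum_{q\in\Gamma_n}e^{-L_n(q)}\le b.\tag{4.1}$$

*Light tails:* For some $0<\alpha<1$,
$$\sum_{q\in\Gamma_n}e^{-\alpha L_n(q)}\le b.\tag{4.2}$$

*Nondegeneracy:*
$$L_n(q)\ge l>0\qquad\text{for all }q\in\Gamma_n.\tag{4.3}$$

*Remark Concerning the Conditions:* Increasing $\alpha$ or $b$ preserves these inequalities. We therefore take $\alpha\ge1/2$ and $b\ge1$ without loss of generality.

**Theorem 1 (Risk and complexity bounded by the resolvability):** *Assume (4.2). For every $n$ with $R_n(p)<\infty$,*

$$E\,d_H^2(p,\hat p_n)\le\frac1{1-\alpha}\Big(\alpha R_n(p)+\frac{\ln b}n\Big)\tag{4.4}$$

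*and*

$$E\,\frac{L_n(\hat p_n)}n\le\frac1{1-\alpha}\Big(R_n(p)+\frac{\ln b}n\Big).\tag{4.5}$$

*If (4.3) also holds, then for every $c>0$, each of $d_H^2(p,\hat p_n)$ and $L_n(\hat p_n)/n$ exceeds $cR_n(p)$ with probability at most*

$$\frac{1+(\ln b)/l}{(1-\alpha)\,c}.\tag{4.6}$$

*Remarks:* The last assertion contains both conclusions of [3, Theorem 4] and does not require $R_n(p)\to0$. A Hellinger bound in expectation was first given in [4]. For $b=1$, the constant in (4.4) agrees with the one obtained from [6, Theorem 4.1 and Proposition 3.1].

Barron and Cover also treat lengths that are only summable, by constraining the estimator. Fix $\lambda>1$ and let $\hat p_n^{(\lambda)}$ be the estimator (1.1) for the lengths $\lambda L_n$. Let $\check p_n$ minimize the original criterion subject to $L_n(q)\le2L_n(\hat p_n^{(\lambda)})$.

**Corollary to Theorem 1:** *Assume (4.1), (4.3), and $R_n(p)<\infty$. Then $E\,d_H^2(p,\check p_n)$ and $E L_n(\check p_n)/n$ are at most $CR_n(p)$, where $C$ depends only on $\lambda$, $b$, and $l$.*

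For the unconstrained estimator, Section II shows that Kraft's inequality alone does not give (1.3). The proof nevertheless yields a bound on the bias, which we have not seen stated before.

**Theorem 2 (Bias bounded by the resolvability):** *Assume (4.1) with $b=1$, and $R_n(p)<\infty$. Then the mean estimate $\bar p_n(x)=E\,\hat p_n(x)$ satisfies*

$$D(p\|\bar p_n)\le R_n(p).\tag{4.7}$$

## V. Proofs

We drop the subscript $n$ and write $R=R_n(p)$.

*Proof of Theorem 1:* By the definition of the estimator,

$$L(\hat p)+\sum_{i=1}^n\ln\frac{p(X_i)}{\hat p(X_i)}\ \le\ W:=L(\tilde p)+\sum_{i=1}^n\ln\frac{p(X_i)}{\tilde p(X_i)},\tag{5.1}$$

and $W$ is integrable with mean $nR$.

Fix $q$ with $\pi(q):=P\{\hat p=q\}>0$. Given $\hat p=q$, the sample has density $m(x^n)=p(x^n)1_{\{\hat p=q\}}/\pi(q)$. Let $r_q$ be the average of the $n$ marginals of $m$, so that a sum $\sum_i f(X_i)$ has conditional mean $n\int r_qf$. Since $r_q\le p/\pi(q)$, the divergence $D(r_q\|p)$ is finite. By Gibbs' inequality,

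$$0\le\int m(x^n)\ln\frac{m(x^n)}{r_q(x^n)}=\ln\frac1{\pi(q)}-nD(r_q\|p).$$

With $u(q)=\ln\big(e^{-\alpha L(q)}/\pi(q)\big)$, this reads

$$nD(r_q\|p)\le\alpha L(q)+u(q).\tag{5.2}$$

Next take the conditional mean of (5.1), writing $\ln(p/q)=\ln(r_q/q)-\ln(r_q/p)$:

$$L(q)+nD(r_q\|q)-nD(r_q\|p)\le E[W\mid\hat p=q].\tag{5.3}$$

Add (5.2) and (5.3) to obtain

$$(1-\alpha)L(q)+nD(r_q\|q)\le E[W\mid\hat p=q]+u(q).$$

Gibbs' inequality on $\Gamma$, with $r=\pi$ and $g=e^{-\alpha L}/b$, gives $E\,u(\hat p)\le\ln b$. Hence, averaging over $q$ with weights $\pi(q)$ and writing $\hat r=r_{\hat p}$,

$$(1-\alpha)E L(\hat p)+nE\,D(\hat r\|\hat p)\le nR+\ln b.\tag{5.4}$$

Both terms on the left are nonnegative, which proves (4.5).

For the Hellinger distance, Gibbs' inequality with $g=\sqrt{pq}$ gives

$$d_H^2(p,q)=2\Big(1-\int\sqrt{pq}\Big)\le2D(r_q\|\sqrt{pq})=D(r_q\|p)+D(r_q\|q).\tag{5.5}$$

Average over $q$, and use (5.2) and then (5.4). Since $\alpha/(1-\alpha)\ge1$,

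$$nE\,d_H^2(p,\hat p)\le\alpha E L(\hat p)+nE\,D(\hat r\|\hat p)+\ln b\le\frac{\alpha}{1-\alpha}(nR+\ln b)+\ln b.$$

This is (4.4). Under (4.3) we have $nR\ge l$, so Markov's inequality gives (4.6). □

*Remark:* The derivation of (5.2)–(5.5) applies to any estimator that satisfies the inequality in (5.1) for some integrable $W$, with $EW$ in place of $nR$. It also applies when $\alpha=1$. In that case the length cancels before the average is taken, so the first term of (5.4) is absent even if $EL(\hat p)=\infty$.

*Proof of the Corollary:* The lengths $\lambda L$ satisfy (4.2) and have resolvability at most $\lambda R$. By Theorem 1 and $nR\ge l$,

$$EL(\check p)\le2EL(\hat p^{(\lambda)})\le C'nR,$$

where $C'$ depends only on $\lambda$, $b$, and $l$. Since $\hat p^{(\lambda)}$ meets the constraint defining $\check p$,

$$L(\check p)+\ln\frac{p(X^n)}{\check p(X^n)}\le\lambda L(\hat p^{(\lambda)})+\ln\frac{p(X^n)}{\hat p^{(\lambda)}(X^n)}\le W+(\lambda-1)L(\tilde p).$$

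The right side has mean at most $\lambda nR$. Applying (5.2), (5.4), and (5.5) to $\check p$ with $\alpha=1$ gives

$$nE\,d_H^2(p,\check p)\le EL(\check p)+\lambda nR+2\ln b\le\Big(C'+\lambda+\frac{2\ln b}{l}\Big)nR.\qquad\square$$

*Proof of Theorem 2:* With $\alpha=b=1$, inequality (5.4) reads $\sum_q\pi(q)D(r_q\|q)\le R$. Also $\sum_q\pi(q)r_q=p$ and $\sum_q\pi(q)q=\bar p$. By the joint convexity of relative entropy [18, Section 2.7],

$$D(p\|\bar p)\le\sum_q\pi(q)D(r_q\|q)\le R.\qquad\square$$

## VI. Remarks on Earlier Proofs

The proof in [3] changes the sampling density from $p$ to $\tilde p_n$ by a separate lemma and recenters the loss by the triangle inequality. It then derives two Chernoff bounds for each candidate, interpolates between them, and applies the union bound.

Li [5] shortened the analysis in the case $\alpha=1/2$, and Zhang [6] covered all $\alpha<1$. Reduced to the present setting, Zhang's argument starts from the exponential moment bound

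$$E\sum_q e^{-\alpha L_n(q)}\,\frac{\big(q(X^n)/p(X^n)\big)^\beta}{\big(\int p^{1-\beta}q^\beta\big)^n}\le b\tag{6.1}$$

with $\beta=\alpha$. One keeps the term $q=\hat p_n$ and applies Jensen's inequality to bound a Rényi divergence. A comparison inequality [6, Proposition 3.1] then leads to the Hellinger distance. The length $L_n(\hat p_n)$ cancels when $\beta=\alpha$, so the second conclusion in (1.3) calls for a larger exponent.

That argument is also short, and the saving here is mainly in the tools required. Section V has no exponential moment to construct, no exponent to choose, and no auxiliary divergence to convert. Apart from the definition of the estimator, the bounds (4.4) and (4.5) rest only on (3.1). The bound on the length appears as a term of (5.4).

The two methods are related by the variational formula [19, Theorem 30]

$$-\ln\int p^{1-\beta}q^\beta=\inf_r\big[(1-\beta)D(r\|p)+\beta D(r\|q)\big],\qquad0<\beta<1.\tag{6.2}$$

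In effect, (6.1) provides for every possible intermediate density $r$, whereas the present proof uses the one that the estimator produces. Taking $r=\hat r$ and $\beta=\alpha$ in (6.2), and using (5.2) and (5.4), recovers Zhang's Rényi risk bound

$$E\Big[-\ln\int p^{1-\alpha}\hat p_n^{\,\alpha}\Big]\le\alpha R_n(p)+\frac{\ln b}n.$$

The exponential method also gives exponential deviation inequalities. These are not part of (1.3) and are not pursued here.

The individual steps of Section V have precedents. The inequality $nD(r_q\|p)\le\ln(1/\pi(q))$ is the step used by Csiszár [10] for Sanov's theorem. Its average bounds the information that the estimate carries about one observation, a quantity used to study generalization in [14], [15]. The inequality $E\,u(\hat p)\le\ln b$ is Shannon's lower bound on expected codelength, and (5.5) also follows from the known formula (6.2).

The closest statistical results are those of Brinda and Klusowski [8, Corollary II.13], whose risk bound involves the entropy of the estimator, and of Ziemann [16] and Khribch and Alquier [17], whose bounds involve its mutual information with the whole sample. Those results are obtained by variants of the method of Li and Zhang.

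## VII. Conclusion

The resolvability bound follows from the law of a single observation given the estimate. Good compression keeps this law close to the estimate, and Kraft's inequality is enough for that. The tail condition forces the estimate to have a short description, which keeps the same law close to the true density.
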